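# A single mode for the non-convex likelihood of the two-way heterogeneity model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-way heterogeneity model gives each node of a dynamic network one parameter for forming ties and one for retaining them. Its negative log-likelihood is not convex, and existing methods seek a local optimum from a consistent initial estimate. We show that no initial estimate is needed. If every edge has lag-one autocorrelation at least $10^{-10}$, the expected loss has exactly one stationary point in the whole parameter space. Under bounded heterogeneity, the same holds with high probability for the observed loss after a weak ridge penalty is placed on the dynamic parameters. Gradient descent then reaches the global optimum from any starting point. Two snapshots and logarithmic expected degrees suffice. The degree condition has the optimal order for a bounded number of snapshots, and the penalty cannot be made arbitrarily small. We also prove a uniqueness theorem for general non-convex losses with node-specific parameters.

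**Keywords:** Degree heterogeneity, Dynamic networks, Likelihood landscape, Non-convex optimization

## 1 Introduction

Many networks have a large number of nodes but are recorded only a few times. A model for such data must allow nodes to differ and ties to persist. The $\beta$-model [2] meets the first need for a single snapshot. Autoregressive networks [8] meet the second by making each edge a two-state Markov chain. The two-way heterogeneity model (TWHM) of Jiang, Leng, Yan, Yao and Yu [7] combines them: each snapshot follows a $\beta$-model, and a second set of node parameters controls persistence.

The price is a non-convex likelihood. For this reason the authors of [7] regard the global maximum likelihood estimator (MLE) as computationally out of reach. They study the minimizer in a small ball around the true parameter, and construct a moment estimator in order to enter that ball. Later work on a richer model replaces the likelihood by a normalized squared loss, again because of non-convexity [9]. General theories for node effects also rely on concavity of the log-likelihood [5, 6].

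This paper asks whether the non-convexity creates any false solutions. Let $p$ be the number of nodes, $n$ the number of observed transitions and $d$ the order of the expected degrees. The main contributions are as follows.

- The expected loss has a unique stationary point in $\mathbb R^{2p}$, for arbitrary sparsity and heterogeneity, provided that no edge has autocorrelation below $10^{-10}$ (Theorem 1). The proof rests on an explicit inequality between the expected score and a fixed linear transform of the parameter error.

- Under bounded heterogeneity and $d\gtrsim\log p$, the observed loss with a weak ridge penalty has a unique stationary point in $\mathbb R^{2p}$, for every $n\ge1$ (Theorem 2). Gradient descent finds it from any start, and from the origin it needs polynomially many steps. For bounded $n$, this allows density of order $p^{-1}\log p$, whereas the initial estimator in [7] is justified only for density above $p^{-1/6}$.

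- If the penalty is too weak, the conclusion fails. With two snapshots there are then at least $p$ further local minimizers (Theorem 3).

- For a general class of pairwise losses, we prove uniqueness of the stationary point in a cube of any fixed radius (Theorem 4). The class includes $\beta$-models whose link is not log-concave.

The closest work on non-convex landscapes is that of Loh and Wainwright [11] and Mei, Bai and Montanari [12]; see also [13]. The method of [12] transfers the landscape of the expected loss to the sample by uniform convergence of Hessians on a bounded set. That convergence fails here, because the parameters of a node's partners can be tuned to that node's data. Our parameter space is also unbounded, with directions in which the loss becomes flat.

Several ingredients are borrowed. Proposition 1 is a twisted form of a secant inequality [10]. The local error bound uses the leave-one-out method of [3]. The passage from most nodes to all nodes uses the sparsity of small subgraphs, in the spirit of [1], and our preliminary bound uses level sets, as in [2, 6]. Penalties for $\beta$-models appear in [14, 16], and [7] uses a ridge term to stabilize its moment estimator.

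Section 2 describes the model. Section 3 states the results for TWHM. Section 4 gives the main deviation bound and the general theorem, and Section 5 concludes. The proofs are in Appendix A.

## 2 Two-way Heterogeneity Model

We observe undirected networks $\mathbf X^0,\dots,\mathbf X^n$ on $p\ge3$ nodes, without self-loops. Node $i$ has parameter $\theta_i=(\beta_{i,0},\beta_{i,1})$, which we abbreviate to $(x_i,y_i)$. For a dyad $e=(i,j)$ put $(x,y)=\theta_i+\theta_j$ and
$$
u=\frac{e^x}{1+e^x+e^y},\qquad v=\frac1{1+e^x+e^y},\qquad w=\frac{e^y}{1+e^x+e^y}.
$$
The dyad subscript is omitted when it is clear.

**Definition 1** ([7]). Under TWHM the processes $\{X^t_e\}_{t\ge0}$ are independent stationary Markov chains on $\{0,1\}$, with transition probabilities $P(0\to1)=u$ and $P(1\to0)=v$.

The stationary edge probability is $\pi=u/(u+v)=e^x/(1+e^x)$, and the lag-one autocorrelation is $w$. A star denotes evaluation at the true parameter $\boldsymbol\theta^*$.

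Let $N^{ab}_e$ be the proportion of the $n$ transitions of dyad $e$ that go from $a$ to $b$. Put $W_e=1-N_e^{00}$ and $q^{ab}_e=\mathrm EN_e^{ab}$. By stationarity,
$$
q^{01}=q^{10}=q:=(1-\pi^*)u^*=\pi^*v^*,\qquad q^{00}=(1-\pi^*)(1-u^*),\qquad q^{11}=\pi^*(1-v^*).
$$

## 3 Parameter Estimation

Write $\boldsymbol\theta=(\theta_1,\dots,\theta_p)$ and $\boldsymbol\beta_1=(y_1,\dots,y_p)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We use two conditions.

**(A1)** $w_e^*\ge10^{-10}$ for every dyad $e$.

**(A2)** There are a constant $\kappa$ and a number $\rho\in(0,1]$ such that $|\beta^*_{i,0}-\frac12\log\rho|\le\kappa$ and $|\beta^*_{i,1}|\le\kappa$ for all $i$.

Condition (A1) holds, for instance, whenever $\beta^*_{i,0}\le5$ and $\beta^*_{i,1}\ge-5$ for all $i$. In (A2), $\rho$ is the order of the network density and may tend to zero. We set $d=p\rho$. Under (A2), the quantities $q,q^{11},u^*$ and $\mathrm EW$ are of order $\rho$, while $q^{00},v^*$ and $w^*$ are of order one. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

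### 3.1 Maximum likelihood estimation

The negative log-likelihood given $\mathbf X^0$, divided by $n$, is $l(\boldsymbol\theta)=\sum_{i<j}l_{ij}(\theta_i+\theta_j)$, where
$$
l_e=-N^{00}\log(1-u)-N^{01}\log u-N^{10}\log v-N^{11}\log(1-v).
$$
For $\lambda\ge0$ define
$$
l_\lambda(\boldsymbol\theta)=l(\boldsymbol\theta)+\frac\lambda2\|\boldsymbol\beta_1\|^2 .
$$
Only the dynamic parameters are penalized. Up to a constant, $nl_\lambda$ is the negative log-posterior under a flat prior on the static parameters and independent $N(0,1/(n\lambda))$ priors on the dynamic ones.

Put $r_0=w/(1-u)$ and $r_1=w/(1-v)$, and let
$$
U=N^{00}u-N^{01}(1-u),\qquad V=N^{11}v-N^{10}(1-v).
$$
The gradient $G=(G^x,G^y)$ of $l_e$ is
$$
\begin{aligned}
G^x&=U-(1-r_1)V=(N^{00}+N^{10})u-N^{01}(1-u)-N^{11}v(1-r_1),\\
G^y&=-r_0U-r_1V=(N^{01}+N^{10})w-N^{00}ur_0-N^{11}vr_1 .
\end{aligned}\tag{1}
$$

### 3.2 The expected loss

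Neither $l$ nor $\mathrm El$ is convex [7, Section 5.1]. The next proposition provides a substitute. For a dyad let $\Delta=(\Delta_x,\Delta_y)=(x-x^*,y-y^*)$. Define $H(s)=\min(|s|,s^2)$ and
$$
M=\begin{pmatrix}17&0\\8&1\end{pmatrix},\qquad \Psi=H(\Delta_x)+\min\{1,(r_0+r_1)H(\Delta_y)\}.
$$

**Proposition 1.** *There are absolute constants $c,C>0$ such that, if $w^*\ge10^{-10}$, then for all $(x,y)\in\mathbb R^2$,*
$$
\langle\mathrm EG,M\Delta\rangle\ge c\,q\,\Psi,\qquad\langle\mathrm EG,\Delta\rangle\ge q\,(c|\Delta_x|-C).
$$

The matrix $M$ is the same for all dyads, so the first inequality can be summed over the network.

**Theorem 1.** *Under (A1), $\boldsymbol\theta^*$ is the only stationary point of $\mathrm El$ in $\mathbb R^{2p}$.*

*Proof.* The expected score vanishes at $\boldsymbol\theta^*$. At any $\boldsymbol\theta$,
$$
\sum_i\langle\nabla_i\mathrm El(\boldsymbol\theta),M(\theta_i-\theta_i^*)\rangle=\sum_e\langle\mathrm EG_e,M\Delta_e\rangle\ge c\sum_eq_e\Psi_e .
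$$
A stationary point therefore has $\Delta_e=0$ for every $e$. Since $p\ge3$, this forces $\boldsymbol\theta=\boldsymbol\theta^*$. ∎

The same proof covers any design $(x_e,y_e)=(\mathbf z_e^\top\boldsymbol\gamma_0,\mathbf z_e^\top\boldsymbol\gamma_1)$ of full rank. Thus covariates and missing dyads are allowed in Theorem 1.

### 3.3 Uniqueness of the stationary point

The following is the main result.

**Theorem 2.** *Let (A1) and (A2) hold and let $n\ge1$. There is a constant $C_*$, depending only on $\kappa$, with the following property. If $d\ge C_*\log p$ and $0\le\lambda\le\sqrt d$, then with probability at least $1-p^{-2}$ the function $l_\lambda$ has a stationary point $\widehat{\boldsymbol\theta}_\lambda$ with*
$$
\|\widehat{\boldsymbol\theta}_\lambda-\boldsymbol\theta^*\|_\infty\le C\sqrt{\frac{\log p}d},
$$
*and the statements below hold.*

*(i) If $\lambda\ge C_*/\log d$, then $\widehat{\boldsymbol\theta}_\lambda$ is the only stationary point of $l_\lambda$ in $\mathbb R^{2p}$, and it is the global minimizer. Moreover, every $\boldsymbol\theta\in\mathbb R^{2p}$ with $\|\nabla l_\lambda(\boldsymbol\theta)\|\le d^{-4}$ satisfies*
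$$
\|\boldsymbol\theta-\widehat{\boldsymbol\theta}_\lambda\|\le\frac Cd\|\nabla l_\lambda(\boldsymbol\theta)\|,\qquad l_\lambda(\boldsymbol\theta)-l_\lambda(\widehat{\boldsymbol\theta}_\lambda)\le\frac Cd\|\nabla l_\lambda(\boldsymbol\theta)\|^2.\tag{2}
$$

*(ii) With no lower bound on $\lambda$, and in particular for $\lambda=0$, the point $\widehat{\boldsymbol\theta}_\lambda$ is the only stationary point with $\|\boldsymbol\beta_1\|_\infty\le\frac15\log d$. The static parameters are unrestricted.*

Every fixed $\lambda>0$ is covered by (i) once $p$ is large. By (ii), $\widehat{\boldsymbol\theta}_0$ is the local MLE of [7] whenever that estimator is interior to its ball.

The penalty changes the estimate very little. Local strong convexity (Lemma 2) gives $p^{-1/2}\|\widehat{\boldsymbol\theta}_\lambda-\widehat{\boldsymbol\theta}_0\|\le C\lambda/d$. For fixed $n$ and $\lambda$, this is negligible beside the sampling error $d^{-1/2}$.

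**Corollary 1.** *In the setting of Theorem 2(i), the iteration*
$$
\boldsymbol\theta^{m+1}=\boldsymbol\theta^m-\frac1{2p}\nabla l_\lambda(\boldsymbol\theta^m)
$$
*converges to $\widehat{\boldsymbol\theta}_\lambda$ from every $\boldsymbol\theta^0\in\mathbb R^{2p}$. With $\Gamma=l_\lambda(\boldsymbol\theta^0)$, the objective is within $\epsilon$ of its minimum after at most $1+4pd^8\Gamma+C\rho^{-1}\log(1+\Gamma/\epsilon)$ steps. At $\boldsymbol\theta^0=\mathbf 0$ we have $\Gamma\le p^2$.*

The exponent of $d$ has not been optimized.

### 3.4 The roles of sparsity and of the penalty

For bounded $n$, the order of the degree condition cannot be improved. If $d\le c\log p$ with $c=c(n,\kappa)$ small, the union of the snapshots is dominated by an Erdős–Rényi graph with edge probability $\log p/(2p)$. Such a graph has an isolated node $i$ with probability tending to one [4]. Then $\partial l_\lambda/\partial x_i=\sum_ju_{ij}>0$ everywhere, so there is no stationary point.

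A lower bound on $\lambda$ is also needed in Theorem 2(i).

**Theorem 3.** *Let (A1) and (A2) hold and let $n=1$. There are constants $C_*,\rho_0>0$, depending only on $\kappa$, such that the following holds with probability at least $1-p^{-2}$ if $d\ge C_*\log p$, $\rho\le\rho_0$ and $0<\lambda\le p^{-13}$. For every node $m$, the function $l_\lambda$ has a local minimizer with $\beta_{m,1}>3\log p$ and $\beta_{j,1}\le\kappa+1$ for all $j\ne m$.*

At such a point node $m$ is fitted as almost perfectly persistent, and the nodes whose tie with $m$ changed are fitted as almost memoryless. By Theorem 1, these traps have no counterpart in the expected loss.

## 4 A global deviation bound and a general uniqueness result

We need a lower bound for the observed score that stays useful arbitrarily far from $\boldsymbol\theta^*$. Let $\psi$ be the projection of $\mathbb R$ onto $[-2R_0,2R_0]$, and define $\boldsymbol\phi=(\phi_1,\dots,\phi_p)$ by
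$$
\phi_i=\theta_i-\theta_i^*+\psi(x_i-x_i^*)\,(16,8).
$$
Thus $\phi_i=M(\theta_i-\theta_i^*)$ unless $x_i$ is far from $x_i^*$.

**Proposition 2.** *Under (A1) and (A2), there is a constant $R_0$ such that for all $n\ge1$, $\boldsymbol\theta\in\mathbb R^{2p}$ and $t>0$,*
$$
P\Big(\langle\nabla l(\boldsymbol\theta),\boldsymbol\phi\rangle\le c\rho\sum_e\min(1,\Psi_e)-Cp-t\Big)\le e^{-ct}.
$$

The constants do not depend on $\boldsymbol\theta$. This bound shows that most nodes are accurately fitted at any stationary point. A counting argument then removes the exceptional nodes.

On bounded sets, this scheme does not need the special form of TWHM. Consider
$$
L(\boldsymbol\theta)=\sum_{i<j}l_{ij}(\theta_i+\theta_j),\qquad\theta_i\in\mathbb R^k,
$$
with $k$ fixed and random functions $l_{ij}$. Fix $R\ge1$ and assume the following.

**(L1)** There are variables $W_{ij}\in[0,1]$ with $\mathrm EW_{ij}\le C\rho$ such that the pairs $(l_{ij},W_{ij})$, $i<j$, are independent.

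**(L2)** For $\|\Delta\|_\infty\le2R$, the partial derivatives of $l_{ij}$ of orders one to three at $\theta_i^*+\theta_j^*+\Delta$ are bounded by $C(W_{ij}+\rho)$.

**(L3)** For a fixed matrix $M$ with $M+M^\top$ positive definite, and all $\|\Delta\|_\infty\le2R$,
$$
\langle\mathrm E\nabla l_{ij}(\theta_i^*+\theta_j^*+\Delta),M\Delta\rangle\ge c\rho\|\Delta\|^2 .
$$

**Theorem 4.** *Assume (L1)–(L3). There are constants $C_*,C$, depending only on $k,R,M$ and the constants in these conditions, with the following property. If $d=p\rho\ge C_*\log p$, then with probability at least $1-p^{-2}$ the function $L$ has exactly one stationary point with $\|\boldsymbol\theta-\boldsymbol\theta^*\|_\infty\le R$. Its $\ell_\infty$ distance from $\boldsymbol\theta^*$ is at most $C\sqrt{\log p/d}$.*

For example, let the true scalar parameters be bounded and let each dyad be observed with probability $\rho$. Let the edge probability be $\Lambda(\theta_i+\theta_j)$, where $\Lambda:\mathbb R\to(0,1)$ is any $C^3$ function with $\Lambda'>0$. The negative log-likelihood satisfies
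$$
\mathrm El_{ij}'(z)=\rho\,\Lambda'(z)\frac{\Lambda(z)-\Lambda(z^*)}{\Lambda(z)\{1-\Lambda(z)\}}.
$$
Hence the conditions hold for every fixed $R$, with $M=1$ and $W_{ij}$ the observation indicator. This includes the Cauchy link and the $\beta$-model with known misclassification rates.

By (1) and Proposition 1, TWHM also satisfies (L1)–(L3) for every fixed $R$ under (A1) and (A2).

## 5 Summary and Discussion

Under (A1), (A2) and logarithmic degrees, the non-convexity of TWHM is no obstacle to global estimation. After a weak penalty there is one stationary point, and a small gradient shows that an algorithm has reached it.

Several questions remain open. We do not know whether the constant in (A1) can be replaced by zero in Theorem 1. Theorem 2 treats $\kappa$ as fixed, whereas the local theory of [7] allows the heterogeneity to grow. Theorem 2 also holds uniformly in $n$ but does not exploit large $n$, for which $np\rho\gtrsim\log p$ may suffice. Finally, the smallest penalty that removes all traps is not determined by Theorems 2 and 3.

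## Appendix A. Technical proofs

"With high probability" means with probability at least $1-Cp^{-4}$. The constant $C_*$ is always chosen last. Taking it large also makes $d$ and $p$ large.

We use Bernstein's inequality in the following form [15], which includes scalars. If $Y_s$ are independent centred symmetric $m\times m$ matrices with $\|Y_s\|\le b$ and $\|\sum\mathrm EY_s^2\|\le\sigma^2$, then
$$
P\Big(\Big\|\sum Y_s\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).
$$

### A.1 Proof of Proposition 1

Put $a=\log(u/u^*)$, $b=\log(v/v^*)$, $g=\log(w/w^*)$, $\xi=e^a-1$ and $\eta=e^b-1$. Then
$$
\Delta_x=a-b,\quad\Delta_y=g-b,\quad w-w^*=-u^*\xi-v^*\eta,\quad\mathrm EU=q\xi,\quad\mathrm EV=q\eta.
$$
By (1), $\langle\mathrm EG,\Delta\rangle=qF_0$ and $\langle\mathrm EG,M\Delta\rangle=q(F_0+F_1)$, where
$$
F_0=(\xi-\eta)(a-b)+r_0\xi(b-g)+r_1\eta(a-g),
$$
$$
F_1=8(a-b)\{(2-r_0)\xi-(2-r_1)\eta\}.
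$$
Let $J_1=(\xi-\eta)(a-b)\ge0$, and let $D$ be the sum of the absolute values of the three terms of $F_0$. We first prove
$$
F_0+F_1\ge D/40.\tag{3}
$$
Both sides are unchanged when $(u,u^*,r_0)$ and $(v,v^*,r_1)$ are exchanged.

*Case 1: $\xi\eta\ge0$.* By symmetry assume $|\xi|\ge|\eta|$, and exclude the trivial case $\xi=0$. Then $g$ and $\xi$ have opposite signs, so $F_0=D$. Put
$$
J_2=r_0|\xi|(|b|+|g|),\qquad J_3=r_0(1-r_1)|\eta||a-b|.
$$
The expression in braces in $F_1$ equals $(2-r_0)(\xi-\eta)-(r_0-r_1)\eta$. Since $r_0-r_1\le r_0(1-r_1)$, we get $F_1\ge8J_1-8J_3$. We claim that $J_1J_2\ge2J_3^2$.

Suppose $\xi>0$. Then $J_1\ge(1+\eta)(a-b)^2$. Also $w^*-w\ge u-u^*\ge u(1-e^{-b})$, which gives $e^{b-g}\ge1+\eta/r_1$. By concavity of the logarithm,
$$
b-g\ge\log(1+\eta)+\frac\eta{1+\eta}\log\frac1{r_1}\ge\frac{\eta(2-r_1)}{1+\eta}\ge\frac{2\eta(1-r_1)^2}{1+\eta}.
$$
The claim follows because $\xi\ge\eta$ and $r_0\le1$.

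Suppose $\xi<0$. Then $J_1\ge e^a(a-b)^2$ and
$$
g\ge\frac{w-w^*}w\ge\frac{u^*-u}w=\frac{1-r_1}{r_1}e^{-a}|\xi|\ge4(1-r_1)^2e^{-a}|\xi|,
$$
which again gives the claim.

Consequently $9J_1+J_2\ge6\sqrt2J_3$, so $8J_3\le0.95(9J_1+J_2)$. Hence $F_0+F_1\ge0.05D$.

*Case 2: $\xi\eta<0$.* By symmetry assume $\xi>0$, and put $z=-\eta\in(0,1)$. Then $J_1=(\xi+z)(a+|b|)$ and $F_1\ge8J_1$.

If $g\le0$, then $r_1|g|\le r_1(u-u^*)/w\le(1-r_1)a$. Therefore
$$
F_0\ge\xi a+z|b|+r_0\xi|g|,\qquad D\le2J_1+r_0\xi|g|,
$$
and (3) follows.

If $g>0$, put $\bar r=r_0^*+(1-r_0^*)z$. Since $w\le w^*+v^*z$ and $v=v^*(1-z)$, we have $r_0\le\bar r$ and $g\le\log(\bar r/r_0^*)$. The function $\bar r\log(\bar r/r_0^*)$ is convex in $z$ and vanishes at $z=0$. Using $r_0^*\ge w^*\ge10^{-10}$, we obtain
$$
r_0g\le z\log(1/r_0^*)\le23.1z.
$$
Put $s=\xi/z$. Concavity gives $a\ge z\log(1+s)$, and $|b|\ge z$. Thus
$$
J_1\ge z^2(1+s)\{1+\log(1+s)\}\ge3sz^2=3\xi z,
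$$
because $(1+s)\log(1+s)+1-2s$ has minimum $3-e>0$. It follows that
$$
F_0\ge\xi a+z|b|-23.1\xi z+r_1zg\ge-7.7J_1+r_1zg,\qquad D\le9.7J_1+r_1zg.
$$
Hence $F_0+F_1\ge0.3J_1+r_1zg\ge D/40$. This proves (3).

*Lower bound for $D$.* If $\max(a,b)\ge-1$, then $|\xi-\eta|\ge e^{-1}(1-e^{-|\Delta_x|})$. Otherwise $r_0,r_1\ge w\ge w^*$ and $|\xi|,|\eta|\ge1/2$, so $D\ge w^*|\Delta_x|/2$. In both cases $D\ge cH(\Delta_x)$.

Next let $\mu=\min(1,|\Delta_y|)$. The identity $e^{-b}=v^*+u^*e^{\Delta_x}+w^*e^{\Delta_y}$ gives
$$
\min(|a|,|b|)\ge\big|\log\{1+w^*(e^{\Delta_y}-1)\}\big|-2|\Delta_x|\ge w^*\mu/2-2|\Delta_x|.
$$
If $|\Delta_x|\le w^*\mu/8$, then $|\xi|,|\eta|\ge c\mu$ and $|a-g|\ge|\Delta_y|/2$, so $D\ge c(r_0+r_1)H(\Delta_y)$. Otherwise $H(\Delta_x)\ge c\mu^2$, and $2\mu^2\ge\min\{1,(r_0+r_1)H(\Delta_y)\}$. Thus $D\ge c\Psi$, which proves the first inequality of the proposition.

For the second, in Case 1 we have $F_0=D\ge cH(\Delta_x)$. In Case 2 we have $F_0\ge\xi(a-23.1)+z|b|\ge a+|b|-C$. ∎

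### A.2 Proof of Proposition 2

Let $Z_e=\langle G_e,\phi_i+\phi_j\rangle$, so that $\langle\nabla l,\boldsymbol\phi\rangle=\sum_eZ_e$. The number $\psi(x_i-x_i^*)+\psi(x_j-x_j^*)$ lies between $0$ and $\Delta_x$. Hence $\mathrm EZ_e$ is a convex combination of the two inner products in Proposition 1. In particular,
$$
\mathrm EZ_e\ge\rho(c|\Delta_x|-C_0),
$$
with constants that do not depend on $R_0$. Choose $R_0$ so that this is at least $4C_0\rho$ when $|\Delta_x|\ge R_0$.

Put $\sigma_i=\operatorname{sign}(x_i-x_i^*)\,I(|x_i-x_i^*|>R_0)$ and $\Phi_e=\min(1,\Psi_e)$. Every dyad has one of three types:

1. $|\Delta_x|\ge R_0$, in which case $\mathrm EZ_e\ge4C_0\rho$. This includes all dyads with $\sigma_i\sigma_j=1$.
2. $|\Delta_x|<R_0$ and $\sigma_i\sigma_j=0$. Neither endpoint is truncated by $\psi$, so $\mathrm EZ_e\ge c\rho\Phi_e$.
3. $|\Delta_x|<R_0$ and $\sigma_i\sigma_j=-1$, in which case $\mathrm EZ_e\ge-C_0\rho$.

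We show that, for a small constant $s>0$, these types satisfy respectively
$$
\log\mathrm Ee^{-sZ_e}\le-3C_0s\rho,\qquad\le-cs\rho\Phi_e,\qquad\le2C_0s\rho,\tag{4}
$$
where we may take $c\le C_0/2$. Note that the first bound implies the other two.

The variable $Z_e$ is an average over $n$ transitions with the same law. By Jensen's inequality it suffices to treat $n=1$. Write $\phi_i+\phi_j=(\phi_x,\phi_y)$, and put $\alpha=\phi_x-r_0\phi_y$ and $\gamma=-(1-r_1)\phi_x-r_1\phi_y$. The four possible values of $Z_e$ are
$$
z_{00}=u\alpha,\quad z_{01}=-(1-u)\alpha,\quad z_{11}=v\gamma,\quad z_{10}=-(1-v)\gamma.
$$
Let $\mathrm{KL}$ denote the Bernoulli Kullback–Leibler divergence. In the notation of A.1, and since $\psi$ is bounded,
$$
\begin{aligned}
\alpha&=a-(1-r_0)b-r_0g+O(1)=a-\log\tfrac{1-u}{1-u^*}-\mathrm{KL}(r_0\|r_0^*)+O(1),\\
\gamma&=b-(1-r_1)a-r_1g+O(1)=b-\log\tfrac{1-v}{1-v^*}-\mathrm{KL}(r_1\|r_1^*)+O(1).
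\end{aligned}
$$
By (A2), $\mathrm{KL}(r_0\|r_0^*)\le C$ and $b,g\le C$. Therefore
$$
\alpha=\log(u/\rho)-\log(1-u)+O(1),\qquad\log v-\log(1+u/\rho)-C\le\gamma\le C-\log(1-v).
$$
It follows that
$$
z_{00}\ge u\{\log(u/\rho)-C\}\ge-C\rho,\qquad z_{01},z_{10},z_{11}\ge-\log(1+u/\rho)-C.\tag{5}
$$

Suppose $u\ge A_1\rho$, where $A_1$ is a large constant. Then $z_{00}\ge u$. For $s\le1/2$ and $Y\ge0$ we have $e^{sY}-1\le2se^{Y/2}$, so
$$
\mathrm Ee^{-sZ_e}-1\le-csu+Cs\rho\sqrt{u/\rho}\le-3C_0s\rho.
$$

Suppose $u<A_1\rho$. Define $\widetilde Z\le Z_e$ by capping $z_{00}$ at $A_2\rho$ and the other three values at $A_2$. If any cap is active, (5) gives $\mathrm E\widetilde Z\ge(cA_2-C)\rho$, which exceeds $4C_0\rho$ for a large constant $A_2$. With $A_2$ fixed, $|\widetilde Z|\le C$ and $\mathrm E\widetilde Z^2\le C\rho$. Moreover
$$
|\alpha|+|\gamma|\le C\{|\Delta_x|+(r_0+r_1)|\Delta_y|\},
$$
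so in fact $\mathrm E\widetilde Z^2\le C\rho\Phi_e$. For small $s$,
$$
\mathrm Ee^{-sZ_e}\le1-s\,\mathrm E\widetilde Z+s^2\mathrm E\widetilde Z^2 .
$$
If no cap is active, then $\mathrm E\widetilde Z=\mathrm EZ_e$. In either case (4) follows.

The three bounds combine into
$$
\log\mathrm Ee^{-sZ_e}\le-s\rho\big(c\Phi_e+\tfrac52C_0\sigma_i\sigma_j\big).
$$
Since $\sum_{i<j}\sigma_i\sigma_j\ge-p/2$, independence and Markov's inequality finish the proof. ∎

### A.3 Some technical lemmas

In this subsection assume (L1)–(L3) and $d\ge C_*\log p$. Let $\widetilde L=L+\sum_i\operatorname{pen}(\theta_i)$, where $\operatorname{pen}$ is a non-random convex quadratic with $\|\nabla\operatorname{pen}(\theta_i^*)\|\le C\sqrt d$. This covers $L$ itself and $l_\lambda$ with $\lambda\le\sqrt d$.

Let $\mathbf W=(W_{ij})$, symmetric with zero diagonal. Write $W(S,T)=\sum_{i\in S}\sum_{j\in T}W_{ij}$ and $\overline W_{ij}=W_{ij}+\rho$. By Bernstein's inequality, with high probability,
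$$
\max_i\sum_j\overline W_{ij}\le Cd,\qquad\|\mathbf W-\mathrm E\mathbf W\|\le C\sqrt{d\log p}.\tag{6}
$$

**Lemma 1.** *For each $\tau>0$ there are $k_0,\varepsilon_0>0$ such that, for $C_*$ large, the following holds with high probability. There are no sets $S\subset B\subset T$ with $B\ne\emptyset$ and $|T|\le\min(2|B|,\varepsilon_0p)$ for which*
$$
W(i,T)\ge\tau d\quad(i\in S),\qquad W(i,S)\ge8k_0\quad(i\in B\setminus S).
$$

*Proof.* Fix a nonempty $S$. With $\mu=C\rho|S|$ we have $\mathrm Ee^{W(j,S)}\le e^\mu$ and $\mathrm Ee^{W(S,S)/2}\le e^{\mu|S|}$. For $j\notin S$ put $Y_j=\{W(j,S)-k_0-\mu\}_+$. Then
$$
\mathrm Ee^{Y_j}\le1+e^{-k_0-\mu}(\mathrm Ee^{W(j,S)}-1)\le1+\mu e^{-k_0}.
$$
The $Y_j$ and $W(S,S)$ are independent. Except with probability $p^{-7|S|}$,
$$
\tfrac12W(S,S)+\sum_{j\notin S}Y_j\le\mu|S|+p\mu e^{-k_0}+7|S|\log p.
$$
Take a union bound over $S$. For $\varepsilon_0$ small and $k_0,C_*$ large, all $S\subset T$ with $|T|\le\varepsilon_0p$ then satisfy
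$$
W(S,T)\le k_0|T|+C|S|(\varepsilon_0d+de^{-k_0}+\log p)\le k_0|T|+\tau d|S|/4.
$$
Sets as in the statement would have $W(S,T)\ge\max(\tau d|S|,8k_0|B\setminus S|)>0$. Since $|T|\le2|S|+2|B\setminus S|$, this gives
$$
W(S,T)\le\Big(\frac12+\frac{2k_0}{\tau d}\Big)W(S,T),
$$
a contradiction. ∎

**Lemma 2.** *There is a constant $\delta\in(0,1)$ such that, with high probability, $\nabla^2\widetilde L\succeq cd\,\mathbf I$ on $\mathcal C=\{\|\boldsymbol\theta-\boldsymbol\theta^*\|_\infty\le\delta\}$. The minimizer $\widehat{\boldsymbol\theta}$ over $\mathcal C$ satisfies $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|_\infty\le C\sqrt{\log p/d}$, and hence is stationary.*

*Proof.* Let $\Delta\to0$ in (L3). The expected gradient of $l_{ij}$ vanishes at the truth, and its expected Hessian $Q_{ij}$ satisfies $\Delta^\top Q_{ij}M\Delta\ge c\rho\|\Delta\|^2$. Taking $\Delta$ to be an eigenvector gives $Q_{ij}\succeq c\rho\mathbf I$. Since $\sum_{i<j}\|h_i+h_j\|^2\ge(p-2)\|\mathbf h\|^2$, we obtain $\mathrm E\nabla^2L(\boldsymbol\theta^*)\succeq cd\,\mathbf I$.

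By Bernstein's inequality, $\nabla^2L(\boldsymbol\theta^*)$ is within $C\sqrt{d\log p}$ of its mean. By (L2) and (6), the Hessian varies by at most $C\delta d$ over $\mathcal C$. This proves strong convexity for small $\delta$. Bernstein's inequality also gives $\|\nabla\widetilde L(\boldsymbol\theta^*)\|_\infty\le C\sqrt{d\log p}$, and hence $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|\le C\sqrt{p\log p/d}$.

Let $\boldsymbol\theta^{(i)}$ minimize, over the cube, the objective with node $i$ and its dyads deleted. It is independent of those dyads. The first-order conditions for $\boldsymbol\theta^{(i)}$ and $\widehat{\boldsymbol\theta}_{-i}$, with strong convexity of $\widetilde L(\widehat\theta_i,\cdot)$, give
$$
cd\,\|\boldsymbol\theta^{(i)}-\widehat{\boldsymbol\theta}_{-i}\|\le C\Big(\sum_j\overline W_{ij}^2\Big)^{1/2}\le C\sqrt d.
$$
Apply Cauchy–Schwarz to this difference, and Bernstein's inequality conditionally on $\boldsymbol\theta^{(i)}$. With high probability, for all $i$,
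$$
\sum_{j\ne i}\overline W_{ij}\|\widehat\theta_j-\theta_j^*\|\le C+C\rho\sum_{j\ne i}\|\theta_j^{(i)}-\theta_j^*\|+C\log p\le C\sqrt{d\log p}.
$$
Strong convexity in the $i$th block now yields
$$
cd\,\|\widehat\theta_i-\theta_i^*\|\le\|\nabla_i\widetilde L(\theta_i^*,\widehat{\boldsymbol\theta}_{-i})\|\le C\sqrt{d\log p}.\qquad∎
$$

**Lemma 3.** *Assume (6) and the conclusions of Lemma 2. Let $B\ne\emptyset$, and suppose that for $j\notin B$ and $i\in B$,*
$$
\|\theta_j-\theta_j^*\|_\infty\le\delta,\qquad\|\nabla l_{ij}(\theta_i+\theta_j)\|\le C\overline W_{ij}.
$$
*Put $h_j=(\theta_j-\widehat\theta_j)I(j\notin B)$. If $\langle\nabla\widetilde L(\boldsymbol\theta),\mathbf h\rangle\le\|\mathbf h\|$, then*
$$
\|\mathbf h\|^2\le C|B|\Big(\frac{\log p}d+\frac{|B|}p\Big).
$$
*In particular, fix $\tau\in(0,\delta)$. If $|B|/p$ is small enough and $C_*$ is large enough, then at most $2|B|$ nodes have $\|\theta_i-\theta_i^*\|_\infty>\tau$.*

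*Proof.* The point $\widehat{\boldsymbol\theta}+\mathbf h$ lies in $\mathcal C$. For $j\notin B$, the $j$th blocks of the gradient at this point and at $\boldsymbol\theta$ differ by at most $C\sum_{i\in B}\overline W_{ij}$. By (6), the vector of these sums has norm at most $C\sqrt{|B|d\log p}+C\rho|B|\sqrt p$. Hence
$$
cd\|\mathbf h\|^2\le\langle\nabla\widetilde L(\widehat{\boldsymbol\theta}+\mathbf h),\mathbf h\rangle\le\big(1+C\sqrt{|B|d\log p}+C\rho|B|\sqrt p\big)\|\mathbf h\|.
$$
For the last assertion, note that $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|_\infty\le\tau/2$, and that at most $4\|\mathbf h\|^2/\tau^2\le|B|$ nodes have $\|h_j\|>\tau/2$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Preliminaries.** From (1), $G^x=u-N^{01}-N^{11}(1-r_1)$, and
$$
\max\{u-W,\ N^{10}-(1-u)\}\le G^x\le u-N^{01},\qquad G^y\le Ww,\qquad G^x+G^y\ge N^{10}-Wv.\tag{7}
$$
Both $G$ and its first derivatives are bounded by $C(W+u)$. The logarithms of $u,v,w,1-u,r_0,r_1$ and $1-r_1$ are Lipschitz on $\mathbb R^2$.

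There is a constant $K$ such that, for all $x$ and all $y\le-K+\kappa$,
$$
q^{00}ur_0+q^{11}vr_1\ge\max\{(1+c)\,2qw,\ c\rho e^y\}.\tag{8}
$$
Indeed, the product of the two terms on the left is $q^{00}q^{11}w^2(1-r_0)(1-r_1)$, and $q^{00}q^{11}/q^2=1+w^*/(u^*v^*)\ge1+4w^*$. The first bound thus follows from the arithmetic–geometric mean inequality when $r_0$ and $r_1$ are below a small constant $c_1$. For $K$ large, $r_0\le c_1$ always holds. If $r_1>c_1$, then $u\le w/c_1$, so $v\ge1/2$ and $q^{11}vr_1\ge c\rho\ge4qw$. The second bound follows from
$$
ur_0+vr_1\ge r_0\{u+(1-r_0)(1-u)^2\}\ge r_0/2.
$$

Let $\delta$ be as in Lemma 2. We then fix, in this order, a small $\tau<\delta$, the constants $k_0,\varepsilon_0$ of Lemma 1, a small $\varepsilon\le\min(\tau,\varepsilon_0/2,1/4)$, and $C_*$. The generic constants below do not depend on $\tau,\varepsilon$ or $C_*$.

Partition the nodes into $O(\tau^{-2})$ classes, within each of which the $\theta_j^*$ differ by at most $\tau$. We work on the event that (6), Lemmas 1 and 2, and the following three statements hold. Each holds with high probability.

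**(E1)** For every node $i$, class $\mathcal J$ and pair $ab$,
$$
\Big|\sum_{j\in\mathcal J\setminus\{i\}}(N_{ij}^{ab}-q_{ij}^{ab})\Big|\le C\sqrt{d\log p}.
$$
This is Bernstein's inequality. It implies $\sum_jN^{ab}_{ij}\ge cd$.

**(E2)** For all $\boldsymbol\sigma\in\{-1,0,1\}^p$,
$$
\sum_{i<j}\{N_{ij}^{10}(\sigma_i+\sigma_j)_++N_{ij}^{01}(\sigma_i+\sigma_j)_-\}\ge cd\|\boldsymbol\sigma\|_1 .
$$
The mean is at least $c\rho\sum_{i<j}(\sigma_i+\sigma_j)^2\ge cd\|\boldsymbol\sigma\|_1$. Chernoff's bound gives failure probability $\exp(-cd\|\boldsymbol\sigma\|_1)$, and at most $(2p)^m$ vectors have $\|\boldsymbol\sigma\|_1=m$.

**(E3)** At every point of a grid of mesh $d^{-6}$ in $\{\|\boldsymbol\theta-\boldsymbol\theta^*\|_\infty\le d^4\}$,
$$
\langle\nabla l,\boldsymbol\phi\rangle\ge c\rho\sum_e\Phi_e-Cp\log d.
$$
This follows from Proposition 2, since the grid has at most $\exp(Cp\log d)$ points.

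Now let $\boldsymbol\theta$ satisfy $\|\nabla l_\lambda(\boldsymbol\theta)\|\le d^{-4}$, and suppose that
$$
\lambda\ge C_*/\log d\qquad\text{or}\qquad\|\boldsymbol\beta_1\|_\infty\le\tfrac15\log d.\tag{9}
$$
We prove that $B=\{i:\|\theta_i-\theta_i^*\|_\infty>\delta\}$ is empty.

**Step 1: crude bounds.** The equation for $x_i$, with (6), (7) and (E1), gives
$$
cd\le\sum_ju_{ij}\le Cd.\tag{10}
$$
The equation for $y_i$ then gives $\lambda|y_i|\le Cd$. By (9), $|y_i|\le d^2$.

For $m\ge0$ let $\sigma_i=\operatorname{sign}(x_i-x_i^*)I(|x_i-x_i^*|>m)$ and $\nu(m)=\|\boldsymbol\sigma\|_1$. Near-stationarity gives $\sum_{i<j}G^x_{ij}(\sigma_i+\sigma_j)\le\nu(m)$. There are at most $p\nu(m)$ dyads with $\sigma_i+\sigma_j\ne0$, and on each this sum has the sign of $\Delta_x$.

If $\Delta_x>3d^2$, then $1-u\le1/p$. If $\Delta_x<-3d^2$, then $u\le1/p$. By (7), such a dyad contributes at least its summand in (E2), minus $2/p$. Every other dyad with $\sigma_i+\sigma_j\ne0$ has an endpoint with $m<|x_i-x_i^*|\le m+3d^2$. Its contribution differs from its summand in (E2) by at most $C(W+u)$. By (6) and (10),
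$$
cd\,\nu(m)\le3\nu(m)+Cd\{\nu(m)-\nu(m+3d^2)\}.
$$
Thus $\nu(m+3d^2)\le(1-c)\nu(m)$, so $\max_i|x_i-x_i^*|\le Cd^2\log p$. In particular, $\|\boldsymbol\theta-\boldsymbol\theta^*\|_\infty\le d^4$.

**Step 2: $|B|\le\varepsilon p$.** The second coordinate of $\phi_i$ is $y_i+O(1)$. Therefore
$$
\langle\nabla l(\boldsymbol\theta),\boldsymbol\phi\rangle\le C\sqrt p-\tfrac\lambda2\|\boldsymbol\beta_1\|^2+C\lambda p.
$$
Moving to a nearest grid point $\boldsymbol\theta'$ changes the left side by at most $Cd^{-2}\sum_e(W_e+u_e)\le Cp$. By (E3),
$$
c\rho\sum_e\Phi_e(\boldsymbol\theta')+\tfrac\lambda2\|\boldsymbol\beta_1\|^2\le Cp(\log d+\lambda).\tag{11}
$$
By (9) and (11), the number of nodes with $|y_i|>\frac15\log d$ is at most $Cp\{C_*^{-1}+(\log d)^{-2}\}\le\varepsilon p/2$.

Suppose more than $\varepsilon p/2$ of the remaining nodes lie in $B$. Then at least $\varepsilon p/8$ of them have an error larger than $\delta$ in the same coordinate and with the same sign. Each dyad among these has $r_0\ge cd^{-2/5}$, so $\Phi_e(\boldsymbol\theta')\ge c\delta^2d^{-2/5}$. Now (11) gives $c\varepsilon^2\delta^2d^{3/5}\le C\sqrt d$, which is false for large $d$. Hence $|B|\le\varepsilon p$.

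**Step 3: $B$ is empty.** Suppose not. For each $j$, apply (10) to the partners of $j$ outside $B$ and use the Lipschitz property of $\log u$. This gives
$$
u(\theta_j+\theta_i^*)\le C\rho\qquad\text{for all }i,j.\tag{12}
$$
In particular, $u_{ij}\le C\rho$ and $\|G_{ij}\|\le C\overline W_{ij}$ whenever one endpoint lies outside $B$. By Lemma 3, the set $T=\{i:\|\theta_i-\theta_i^*\|_\infty>\tau\}$ has $|T|\le2|B|$. Define
$$
S=\{i\in B:W(i,T)\ge\tau d\}.
$$
We show that every $i\in B\setminus S$ has $W(i,S)\ge8k_0$, which contradicts Lemma 1.

Fix $i\in B\setminus S$. Let $f$ be any of the positive functions that multiply an $N^{ab}$ in the right-hand expressions of (1). Then, whatever the value of $\theta_i$,
$$
\sum_{j\notin T}N_{ij}^{ab}f(\theta_i+\theta_j)=\{1+O(\tau)\}\sum_{j\ne i}q_{ij}^{ab}f(\theta_i+\theta_j^*).\tag{13}
$$
To see this, recall that $\log f$ is Lipschitz. All the values $f(\theta_i+\theta_j^*)$ are therefore comparable to one number $f_0$, and within a class they agree up to a factor $1+O(\tau)$. The right side has order $f_0p$ if $ab=00$, and order $f_0d$ otherwise. Replacing $\theta_j$ by $\theta_j^*$ on the left costs a factor $1+O(\tau)$. Including the nodes of $T$ adds $O(f_0\varepsilon p)$ or $O(f_0\tau d)$ in the two cases. Finally, (E1) lets us replace $N^{ab}$ by $q^{ab}$ class by class, with a further relative error $O(\tau+\tau^{-2}\sqrt{\log p/d})$.

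*(a) We have $y_i<-K$.* Suppose $y_i\ge-K$. Add the two equations for node $i$ and use (7):
$$
\sum_jW_{ij}v_{ij}\ge\sum_jN_{ij}^{10}-\lambda K-2\ge cd.
$$
Since $W(i,T)<\tau d$, some $j\notin T$ has $v_{ij}\ge c$. For this dyad $e^y\le1/v\le C$ and $e^x=u/v\le C\rho$. Hence $y_i\le C$ and $x_i-x_i^*\le C$.

The function $u$ increases in $x$ and decreases in $y$. So (12) now gives $u_{ij}\le C\rho$ for every $j$. By (10),
$$
cd\le\sum_ju_{ij}\le Cd\,e^{x_i-x_i^*}+C\varepsilon d,
$$
and therefore $\|\theta_i-\theta_i^*\|\le C$. The dyads joining $i$ to $T$ contribute $O(\tau d)$ to the gradient, as does the penalty. By (13),
$$
\nabla_il_\lambda(\boldsymbol\theta)=\sum_{j\ne i}\mathrm EG_{ij}(\theta_i+\theta_j^*)+O(\tau d),
$$
where the expectation is taken with $\theta_i$ held fixed. By Proposition 1, the sum has norm at least $cd\|\theta_i-\theta_i^*\|\ge c\delta d$. For small $\tau$ this contradicts near-stationarity.

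*(b) We have $W(i,S)\ge8k_0$.* By (a), every node outside $S$ has $y_j\le\kappa+1$. Split $\sum_jG^y_{ij}$ into three parts:

- By (8) and (13), the nodes outside $T$ contribute at most $-cde^{y_i}$.
- By (7), the nodes of $T\setminus S$ contribute at most $C\tau de^{y_i}$.
- The nodes of $S$ contribute at most $W(i,S)$.

The equation for $y_i$ therefore gives
$$
W(i,S)\ge cde^{y_i}+\lambda|y_i|-1.
$$
If $y_i\ge-\frac12\log d$, this is at least $c\sqrt d-1$. Otherwise the first alternative in (9) holds, and it is at least $C_*/2-1$. Both exceed $8k_0$ for $C_*$ large.

Thus $B$ is empty, that is, $\boldsymbol\theta\in\mathcal C$. Lemma 2 now gives existence, the error bound, both uniqueness statements and (2).

**Global minimality and Corollary 1.** We can write
$$
l_e=\log(1+e^x+e^y)-N^{01}x-N^{00}\log(1+e^y)-N^{11}\log(e^x+e^y).
$$
The Hessian of each logarithm lies between $0$ and $\mathbf I/2$. Hence $\|\nabla^2l_e\|\le1/2$ and $\|\nabla^2l_\lambda\|\le2p$ everywhere. Each gradient step thus lowers $l_\lambda$ by at least $\|\nabla l_\lambda\|^2/(4p)$.

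Since $l_\lambda\ge0$, the gradients tend to zero, and (2) gives convergence to $\widehat{\boldsymbol\theta}_\lambda$. The start was arbitrary, so $\widehat{\boldsymbol\theta}_\lambda$ is the global minimizer. At most $4pd^8\Gamma$ steps have gradient norm above $d^{-4}$. By (2), every other step multiplies the excess objective by at most $1-c\rho$. ∎

### A.5 Proof of Theorem 3

Fix a node $m$. Let $\mathcal N=\{j:X^0_{mj}\ne X^1_{mj}\}$ and $B=\mathcal N\cup\{m\}$. With high probability, simultaneously for all $m$, we have (6), the conclusions of Lemma 2, and the following two facts:

- Every node has between $cd$ and $Cd$ dyads of each of the types $01$, $10$ and $11$.
- $W(k,B)\le C(\rho d+\log p)$ for every $k\ne m$.

The second follows from Bernstein's inequality conditionally on the dyads of $m$. For small $\rho_0$ we also have $|B|\le p/4$.

Let $\Omega$ be the set defined by
$$
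\|\theta_k-\theta_k^*\|_\infty\le\delta\quad(k\notin B),\qquad y_m\ge3\log p,\qquad y_j+y_m\le0\quad(j\in\mathcal N).
$$
The sublevel sets of $l_\lambda$ in $\Omega$ are compact. The penalty bounds the $y_i$. Each $j\in\mathcal N$ has a $01$ dyad and a $10$ dyad with nodes outside $B$, which bounds $x_j$. Node $m$ has both types with $\mathcal N$, which bounds $x_m$. Let $\boldsymbol\theta$ minimize $l_\lambda$ over $\Omega$. It suffices to show that no constraint is active.

Compare $\boldsymbol\theta$ with the point obtained from $\boldsymbol\theta^*$ by setting $y_m=3\log p$ and $y_j=-3\log p$ on $\mathcal N$. This gives $l_\lambda(\boldsymbol\theta)\le p^3$, and hence $\lambda|y_i|\le\omega:=2p^{-5}$ for all $i$.

*The static coordinates on $B$.* These are unconstrained, so (10) holds for $i\in B$. As in (12), $u_{ik}\le C\rho\le1/2$ for $i\in B$ and $k\notin B$. For $j\in\mathcal N$ we have $y_j+y_k\le0$, so this gives $x_j-x_j^*\le C$. Then $cd\le\sum_ku_{jk}\le1+Cde^{x_j-x_j^*}$, and hence $|x_j-x_j^*|\le C$ on $\mathcal N$.

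The dyads joining $m$ to nodes outside $B$ have $G^x\ge-v\ge-Cp^{-3}$. The equation for $x_m$ therefore gives
$$
\sum_{j\in\mathcal N}u_{mj}\le\sum_jN^{01}_{mj}+1\le(1-c)|\mathcal N|.
$$
Since $y_m+y_j\le0$, we get $e^{x_m+x_j}\le C$ for one $j\in\mathcal N$, and hence for all of them. Thus
$$
w_{mj}\ge ce^{y_m+y_j}\qquad(j\in\mathcal N).\tag{14}
$$

*The constraints on $\mathcal N$.* For $j\in\mathcal N$ and $k\ne m$, the dyad $(j,k)$ has $r_0+r_1\le Ce^{y_j}/\rho\le Cpe^{y_j}$. Decreasing $y_j$ is feasible, so by (1) and (14),
$$
0\ge\frac{\partial l_\lambda}{\partial y_j}\ge w_{mj}-Cp^2e^{y_j}-\omega\ge\frac{w_{mj}}2-\omega.
$$
Hence $w_{mj}\le2\omega$, and (14) gives $y_j+y_m<0$.

*The constraint on $y_m$.* Increasing $y_m$ is now feasible. Any $11$ dyad of $m$ has $u\le1/2$ and $y\ge0$, so $vr_1\ge ce^{-y_m}$. Thus
$$
0\le\frac{\partial l_\lambda}{\partial y_m}\le2p\omega+\omega-ce^{-y_m}.
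$$
This gives $e^{-y_m}\le Cp^{-4}$, so $y_m>3\log p$.

*The constraints outside $B$.* Define $\mathbf h$ as in Lemma 3. Optimality gives $\langle\nabla l_\lambda(\boldsymbol\theta),\mathbf h\rangle\le0$, so $\|\mathbf h\|^2\le C(\log p+\rho d)$.

For $k\notin B$, optimality also gives $\langle\nabla_kl_\lambda(\boldsymbol\theta),h_k\rangle\le0$. Compare this gradient with its value at the point obtained from $\widehat{\boldsymbol\theta}$ by replacing $\widehat\theta_k$ with $\theta_k$. Strong convexity yields
$$
cd\|h_k\|\le C\sum_{j\notin B}\overline W_{kj}\|h_j\|+C\sum_{j\in B}\overline W_{kj}\le C\sqrt d\,\|\mathbf h\|+C(\rho d+\log p).
$$
Hence $\|h_k\|\le C(\sqrt{\log p/d}+\sqrt\rho)$. For $C_*$ large and $\rho_0$ small, $\|\theta_k-\theta_k^*\|_\infty<\delta$.

So $\boldsymbol\theta$ is interior to $\Omega$, and it is a local minimizer with the stated properties. ∎

### A.6 Proof of Theorem 4

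Lemma 2 gives a stationary point with the stated error bound, which is unique in $\mathcal C$. It remains to exclude stationary points in the cube of radius $R$ that lie outside $\mathcal C$.

For fixed $\boldsymbol\theta$ in this cube, the variables $\langle\nabla l_e,M\Delta_e\rangle$ are independent and bounded by $C$, with total variance at most $Cpd$. Apply Bernstein's inequality on a grid of mesh $1/d$, and use (L2) and (6) between grid points. With high probability their sum is within $Cp\sqrt{d\log d}$ of its mean, uniformly over the cube.

The sum vanishes at a stationary point. By (L3), any such point satisfies $\|\boldsymbol\theta-\boldsymbol\theta^*\|^2\le Cp\sqrt{\log d/d}$. Define $B$ and $T$ as in A.4, and suppose $B\ne\emptyset$. For any fixed $\varepsilon>0$ and large $C_*$ we get $|B|\le\varepsilon p$. Lemma 3 then gives $|T|\le2|B|$.

A second application of Bernstein's inequality, on a grid of mesh $1/p$ in $\mathbb R^k$, shows that with high probability
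$$
\max_i\sup_{\|\vartheta-\theta_i^*\|_\infty\le R}\Big\|\sum_{j\ne i}(\nabla l_{ij}-\mathrm E\nabla l_{ij})(\vartheta+\theta_j^*)\Big\|\le C\sqrt{d\log p}.
$$
For $i\in B$, the equation $\nabla_iL(\boldsymbol\theta)=0$, with (L2) and (L3), now gives
$$
c\delta d\le C\big\{\sqrt{d\log p}+\tau d+\varepsilon d+W(i,T)\big\}.
$$
For small $\tau$ and $\varepsilon$, it follows that $W(i,T)\ge\tau d$ for every $i\in B$. This contradicts Lemma 1 with $S=B$. ∎
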